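# RECOURSE CONTRACTS WITHOUT A TOLERANCE FAMILY: CERTIFYING THE SHARP RISK AT A NEAR-OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recourse contract bounds the probability that an applicant who receives advice is still not accepted. When responses and model updates are logged separately, the best possible bound is the risk under their worst coupling. The existing finite-sample contract is valid but need not approach this risk, because it searches a tolerance family fixed before calibration. We construct a contract that learns its model sets from maximum matchings in the two samples. It is valid under the same assumptions, and its slack is controlled by whichever channel is simpler, with no condition on the other. For every model class of finite VC dimension and every class of response laws closed under attrition, its worst-case slack is optimal among all valid certificates up to a squared logarithm. For affine scores and a bounded state density in dimension $d\ge4$, the slack is of order $n^{-2/(d+1)}$, and no method for learning model sets has a better order. If neither channel is restricted, every certificate has worst-case slack at least $1-\delta$ already in dimension two.

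## 1 INTRODUCTION

Advice given to a rejected applicant can fail because it is followed imperfectly or because the classifier changes. Anonymous (2026) formalize a guarantee against both as a *recourse contract*. Their data identify the response law $Q$ and the model-path law $\nu$, but not the coupling, so the target is the worst-coupling risk $J^\uparrow$. Their Theorem 3.1 expresses $J^\uparrow$ as a minimum over sets of model paths. Their main finite-sample result, Theorem 4.6, gives a valid contract by searching one nested family of such sets.

Restricting the search leaves a *family gap* that calibration data cannot close. It is 0.035–0.099 in their Table 8, and it can be nearly $1/2$ (Proposition 3.4). We ask: *how close to $J^\uparrow$ can a valid contract come, and which procedure gets there?*

Searching all sets raises a problem of overfitting. Even for affine scores, the states accepted by a set of models can form any closed convex set. A uniform law for the empirical objective would need regularity of both channels, although little is usually known about model updates.

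**Contributions.** (1) We strengthen Theorem 4.6 of Anonymous (2026). Our contract has the same validity guarantee, needs no tolerance family, and has a finite-sample bound on its distance to $J^\uparrow$ that involves only the simpler channel (Theorem 3.3). (2) We prove that it is near-minimax for every VC model class and every response class closed under attrition (Theorem 4.4). (3) We obtain explicit rates for affine and monotone scores (Theorem 5.1) and characterize when slack can vanish without distributional assumptions (Corollary 5.2).

The dual description of $J^\uparrow$ is due to Strassen (1965) and Kellerer (1984). Learning a dual solution on one split and validating it on another is the approach of Ji et al. (2023). Our sets come from the decomposition of Dulmage & Mendelsohn (1958). Averaging over prefixes is online-to-batch conversion (Cesa-Bianchi et al., 2004), and the pairing of forward and reverse martingales follows Aden-Ali et al. (2023). The lower bounds use moment matching (Lepski et al., 1999; Cai & Low, 2011). To our knowledge, the new elements are the telescoping identity that removes one channel's complexity and the multiscale argument showing that the remaining complexity is unavoidable.

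## 2 PROBLEM FORMULATION

There are $M$ cells, each a context with a recommendation. A response record is either $z=(v,t)$, a post-action state with a return time $t\le\bar t$, or $z=\dagger$ for non-return. A model path is $\vartheta=(\vartheta_t)_{t\le\bar t}$. It *fails* $(v,t)$ if $f_{\vartheta_t}(v)<0$, and it always fails $\dagger$. The record space $\mathcal Z$ and the path space are standard Borel, and the failure relation $F$ is Borel. The sharp risk is
$$J^\uparrow(Q,\nu)=\sup_{\varpi\in\Pi(Q,\nu)}\varpi(F),$$
where $\Pi(Q,\nu)$ is the set of couplings.

Let $B_C$ be the records failed by some path in $C$. A failure requires $z\in B_C$ or $\vartheta\notin C$, so
$$J^\uparrow(Q,\nu)\le V(C):=Q(B_C)+\nu(C^c).\tag{1}$$

**Assumption 2.1** (Unpaired evidence). Given the cell counts, a cell supplies $N\ge2$ i.i.d. records from its law $Q$. An independent drift sample supplies $n_d\ge2$ i.i.d. paths from $\nu$. In deployment, the marginals are $Q^{\rm dep}$ and $\nu$, the coupling is arbitrary, and $Q^{\rm dep}(B_C)\le Q(B_C)+\varepsilon$ for every set $C$ used.

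This is what Assumptions 4.2–4.4 of Anonymous (2026) provide. The shift condition follows from $\mathrm{TV}(Q^{\rm dep},Q)\le\varepsilon$. Throughout,
$$m=\min\{N,n_d\},\qquad n=\lfloor m/2\rfloor,\qquad \lambda=\frac{\log(4M/\delta)}{n}.$$
Constants $c,c'$ are positive, may change between lines, and are absolute unless stated otherwise.

## 3 END-TO-END CERTIFICATION BY MATCHING

For a set $S$ of records, let $S^\perp$ be the paths that fail no record of $S$. For a set $C$ of paths, let $C^\perp=\mathcal Z\setminus B_C$. The *hull* $\langle S\rangle=S^{\perp\perp}$ consists of the records accepted by every path that accepts all of $S$. Hulls of paths are defined in the same way. For affine scores, the hull of finitely many returning records is the convex hull of their states at each return time.

**Definition 3.1** (Hull deficit). For i.i.d. $Z_i\sim Q$, write $Z_I=\{Z_i:i\in I\}$ and
$$D_j=\max_{I\subseteq[j]}\Big\{\frac{|I|}{j}-Q(\langle Z_I\rangle)\Big\},\qquad \Delta_n(Q)=\frac1n\sum_{j=1}^n\mathbb E D_j .$$
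Define $\Delta_n(\nu)$ likewise from hulls of paths.

The deficit measures how far a sample can overstate the mass of a hull. It depends on one marginal only, and the procedure does not need to know it.

**Algorithm 1: Matching contract (one cell).** The first $n$ records and the first $n$ paths are used for training.

1. For $j=1,\dots,n$, form the bipartite failure graph on $Z_1,\dots,Z_j$ and $\vartheta^{(1)},\dots,\vartheta^{(j-1)}$. Let $I_j$ index the records that are left unmatched by at least one maximum matching. Put $C_j=(Z_{I_j})^\perp$.
2. Define $\phi(z)=\frac1n\sum_j\mathbf 1\{z\in B_{C_j}\}$ and $\psi(\vartheta)=\frac1n\sum_j\mathbf 1\{\vartheta\notin C_j\}$. Let $\hat\phi,\hat\psi$ be their averages on the remaining data.
3. With $\mathrm{kl}$ the Bernoulli relative entropy and $\mathrm{ucb}(a,r)=\sup\{u\in[a,1]:r\,\mathrm{kl}(a\|u)\le\log(4M/\delta)\}$, put
$$U_1=\mathrm{ucb}(\hat\phi,N-n)+\mathrm{ucb}(\hat\psi,n_d-n).$$
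4. Obtain $U_2$ by exchanging the roles of records and paths. Report $U=\min\{U_1,U_2,1\}$, and certify level $\tau$ if $U+\varepsilon\le\tau$.

Alternating-path searches find all the sets $I_j$ in $O(n^3)$ time. For affine scores, the hull tests in step 2 are linear programs.

**Lemma 3.2** (Telescoping identity). *Let $\mu(a,b)$ be the maximum matching size between the first $a$ records and the first $b$ paths. Then*
$$\frac1n\sum_{j=1}^n\mathbb E\Big[\nu(C_j^c)+1-\frac{|I_j|}{j}\Big]=\frac{\mathbb E\,\mu(n,n)}{n}\le J^\uparrow .$$
*Consequently $\bar V=\frac1n\sum_jV(C_j)$ satisfies $\bar V\ge J^\uparrow$ and $\mathbb E\bar V\le J^\uparrow+\Delta_n(Q)$.*

The identity contains the *population* miss mass $\nu(C_j^c)$. The model channel therefore incurs no generalization error, however rich the class of sets is.

**Theorem 3.3** (Sharp end-to-end contract). *Suppose Assumption 2.1 holds. In each cell let $J^\uparrow=J^\uparrow(Q,\nu)$ and $\Delta=\min\{\Delta_n(Q),\Delta_n(\nu)\}$.*

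(i) (Validity.) *With probability at least $1-\delta$, all cells satisfy $J^\uparrow(Q^{\rm dep},\nu)\le U+\varepsilon$.*

(ii) (Sharpness.) *In each cell,*
$$\mathbb E\,(U-J^\uparrow)_+\le\Delta+3\sqrt{(J^\uparrow+\Delta)\lambda}+4\lambda .$$

(iii) (Power.) *In each cell and for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$U\le J^\uparrow+\Delta+\sqrt{2\lambda}+5\sqrt{\log(5/\alpha)/n}.$$

Part (i) is the conclusion of the earlier Theorem 4.6, for all levels $\tau$ at once. Parts (ii) and (iii) have no counterpart there. If either deficit tends to zero, every level above $J^\uparrow+\varepsilon$ is certified with probability tending to one. The proof applies to any Borel relation, so using $F^c$ also gives a confidence bound for the lower endpoint of the identified interval.

**Proposition 3.4** (The family gap can be constant). *For every $k\ge3$ there is a law $\nu$ on affine scores in the plane with the following property. For any path score $\Psi$, fixed in advance or fitted to model paths alone, some response law has*
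$$J^\uparrow=1/k,\qquad \Delta_n(Q)=0,\qquad \mathbb E\inf_rV(\{\Psi\le r\})\ge1/2 .$$

On its calibration event, the earlier procedure certifies no level below this infimum. Algorithm 1 reports $1/k+O(\sqrt\lambda)$ on the same instance.

## 4 LIMITS FOR ALL CERTIFICATES

From now on $M=1$ and $\delta\le1/4$, and some path $\vartheta^\circ$ accepts every returning record. A class $\mathcal Q$ of response laws is *closed under attrition* if moving mass from returning records to $\dagger$ keeps a law in $\mathcal Q$. Upper bounds on densities define such classes, and every single law generates one. We assume $\mathcal Q$ is closed under attrition and define
$$s^\star=\inf_{\tilde U}\sup_{Q\in\mathcal Q,\,\nu}\mathbb E(\tilde U-J^\uparrow)_+,\qquad s^\star_{\rm set}=\inf_{\hat C}\sup_{Q\in\mathcal Q,\,\nu}\mathbb E\big[V(\hat C)-J^\uparrow\big].$$
The first infimum ranges over all randomized statistics $\tilde U\in[0,1]$ with $\mathbb P\{\tilde U\ge J^\uparrow\}\ge1-\delta$ for every $Q\in\mathcal Q$ and every $\nu$. Competitors may thus be tailored to $\mathcal Q$ and invalid outside it. The second infimum ranges over all randomized, data-dependent sets of paths. By Lemma 3.2, $s^\star_{\rm set}\le\sup_{\mathcal Q}\Delta_n(Q)$.

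Let $R_\vartheta$ be the returning records that $\vartheta$ fails, and put $R_C=\bigcup_{\vartheta\in C}R_\vartheta$.

**Definition 4.1** (Exclusive paths). Paths $\vartheta^1,\dots,\vartheta^k$ are *$p$-exclusive* under $Q$ if each group $W_i=R_{\vartheta^i}\setminus\bigcup_{l\ne i}R_{\vartheta^l}$ has $Q(W_i)\ge p$.

**Proposition 4.2** (The cost of multiplicity). *If some $Q\in\mathcal Q$ admits $k$ paths that are $p$-exclusive, then*
$$s^\star\ge c\,k\min\Big\{\frac{p}{\log(ek)},\sqrt{\frac{p}{m\log(ek)}}\Big\},\qquad s^\star_{\rm set}\ge c\,k\min\Big\{p,\sqrt{\frac pm}\Big\}.$$

**Proposition 4.3** (The cost of diffuse rejection). *Let $Q\in\mathcal Q$, let $C$ be Borel, and let $W\subseteq R_C$ be measurable with $Q(W\cap R_\vartheta)\le p$ for all $\vartheta\in C$. For every integer $b\ge 2n_d^2$,*
$$s^\star\ge\Big(1-\delta-\frac{n_d^2}{2b}\Big)\big(Q(W)-bp\big).$$

Up to logarithms, these two obstructions account for the entire hull deficit.

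**Theorem 4.4** (Near-optimality for every VC model class). *Suppose the sets $R_\vartheta$ have VC dimension at most $d_{\rm VC}$, where $d_{\rm VC}\ge1$. Then every $Q\in\mathcal Q$ satisfies*
$$\Delta_n(Q)\le c\sqrt{d_{\rm VC}}\,\log^2(en_d)\,s^\star+2/\sqrt n .$$
*Consequently Algorithm 1 satisfies*
$$s^\star\le\sup_{Q\in\mathcal Q,\,\nu}\mathbb E(U-J^\uparrow)_+\le c\sqrt{d_{\rm VC}}\,\log^2(en_d)\,s^\star+11\sqrt\lambda .$$

The VC condition concerns single paths, and the hulls may have infinite VC dimension. It covers affine scores, tree ensembles of bounded size and ReLU networks of fixed architecture.

The additive term is also necessary. If some path rejects returning mass $p_0>0$ under some $Q\in\mathcal Q$, Proposition 4.2 gives $s^\star\ge cp_0/\sqrt m$. For every such fixed problem, Algorithm 1 is within a factor $O(\log^2 n_d)$ of the best certificate, without knowing $\mathcal Q$.

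## 5 RATES FOR SPECIFIC MODEL CLASSES

Let states lie in $[0,1]^d$. We consider all paths of *affine* scores and all paths of *monotone* scores, meaning continuous and coordinatewise nondecreasing ones. For $L\ge1$, let $\mathcal Q_{d,L}$ contain the laws whose restriction to each return time has Lebesgue density at most $L/\bar t$.

**Theorem 5.1** (Certification rates). *Let $\beta=(d-1)/2$ for affine scores and $\beta=d-1$ for monotone scores. Suppose $n\ge\bar t$, and put $\rho=(\bar t/n)^{1/\max\{2,1+\beta\}}$. With constants depending only on $d$ and $L$:*

(i) *Every $Q\in\mathcal Q_{d,L}$ has $\Delta_n(Q)\le c\rho$, with an extra factor $\log(en)$ when $\beta=1$.*

(ii) *On $\mathcal Q_{d,L}$, $s^\star_{\rm set}\ge c'\rho$ and $s^\star\ge c'\rho/\log(en)$.*

(iii) *For affine scores, suppose each normalized coefficient vector $\vartheta_t/\|\vartheta_t\|$ has density at most $L$ on the sphere. Then $\Delta_n(\nu)$ obeys the bound in (i), with $c$ also depending on $\bar t$.*

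For fixed $\delta$, the slack of Algorithm 1 is thus $O((\bar t/n)^{2/(d+1)})$ for affine scores with $d\ge4$. It is $O((\bar t/n)^{1/d})$ for monotone scores with $d\ge3$. Both bounds hold for every drift law, and both are exactly the order of $s^\star_{\rm set}$. Part (iii) covers nondegenerate Gaussian drift with arbitrary responses, including discrete ones.

**Corollary 5.2** (Unrestricted laws). *For a general model class, let $\mathcal Q$ contain all response laws. Let $k^\star$ be the supremum of those $k$ for which there are returning records $z_1,\dots,z_k$ and paths $\vartheta^1,\dots,\vartheta^k$ such that $\vartheta^l$ fails $z_i$ exactly when $i=l$. If $1\le k^\star<\infty$, then*
$$\Delta_n(Q)\le c\sqrt{k^\star/n}\quad\text{for all }Q,\qquad s^\star\ge c'\,\frac{\min\{1,\sqrt{k^\star/n}\}}{\log(en)} .$$
*If $k^\star=\infty$, as for affine scores with $d\ge2$, then $s^\star\ge1-\delta$ for all $N$ and $n_d$.*

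Proposition 4.7 of Anonymous (2026) gives a floor of order $\log(1/\delta)/m$ on the certified level. Our bounds concern the worst-case excess over $J^\uparrow$, which can be polynomially larger and need not vanish.

## 6 RELATED WORK

**Recourse contracts.** The formulation, the set certificate (1) and the decomposition that isolates the family gap are due to Anonymous (2026). Their Corollary 3.2 shows that models rejecting disjoint groups can force $J^\uparrow=1$. Definition 4.1 quantifies that configuration, and Theorem 4.4 shows that it also governs the statistical cost of certification.

**Inference from marginals.** Galichon & Henry (2011) use transport with zero–one costs for partial identification. Ji et al. (2023) obtain valid bounds from any learned dual, with tightness depending on the accuracy of the first stage. Zhang (2026) gives anytime-valid dual certificates over a finite dictionary, whose slack includes an approximation term for that dictionary. For zero–one costs, we supply a dual learner with no approximation term and prove it near-minimax.

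**Empirical transport and matching.** Hundrieser et al. (2024) show that the plug-in transport cost adapts to the simpler marginal, which is the closest precedent for the minimum in Theorem 3.3. Their bound uses sup-norm covering numbers, which are infinite for an infinite class of indicators, and it concerns estimation of the value. Matchings and vertex covers of sample conflict graphs also appear in classification (Gottlieb et al., 2014; Bhagoji et al., 2019).

**Nonsmooth functionals and set classes.** Proposition 4.2 reduces to estimating an $L_1$ distance, for which sharper logarithmic factors are known (Jiao et al., 2018). We prove a version covering all parameter ranges. The empirical-process bounds behind Theorem 5.1(i) are known (Dudley, 2014; Han, 2021). Our contribution is that such a bound for one channel suffices.

## 7 CONCLUSION AND LIMITATIONS

The family gap can be removed without weakening the contract. Maximum matchings give model sets whose value approaches the sharp risk when either channel is regular, at a near-optimal rate for every VC model class.

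**Limitations.** (i) Optimality among all certificates is proved only up to logarithms. (ii) The lower bounds are worst-case over drift laws and attrition, so particular instances may be easier. (iii) Sample splitting costs data, and a well-chosen fixed family can be tighter for short histories or high dimensions. One can run both procedures and split the error budget. (iv) Hull tests may be expensive for general nonlinear models. (v) We retain the assumption of i.i.d. model paths and report no experiments.

## A AUXILIARY RESULTS

**(A1) Concentration** (Hoeffding, 1963; McDiarmid, 1989). The mean of $r$ i.i.d. $[0,1]$ variables with average $a$ exceeds $\mathrm{ucb}(a,r)$ with probability at most $\delta/(4M)$. For $u\ge a$ we have $\mathrm{kl}(a\|u)\ge\max\{2(u-a)^2,(u-a)^2/(2u)\}$. Hence, for $r\ge n$,
$$\mathrm{ucb}(a,r)-a\le\min\{\sqrt{\lambda/2},\ \sqrt{2a\lambda}+2\lambda\}.$$
A function of independent variables with bounded differences $c_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum c_i^2)$. The same holds for a martingale whose increments lie in predictable intervals of lengths $c_i$.

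**(A2) Moment matching** (Cai & Low, 2011, Lemma 1, with Bernstein's theorem on approximating $|x|$). There is $c_0>0$ such that, for every even $K\ge2$, two symmetric laws $\pi_0,\pi_1$ on $[-1,1]$ share their first $K$ moments and satisfy $\int x_+\,d\pi_0-\int x_+\,d\pi_1\ge c_0/K$.

**(A3) VC bounds** (Boucheron et al., 2005, Sections 3 and 5). Let $\hat P_j$ be the empirical law of $j$ draws from $P$. A class of VC dimension $k\ge1$ has at most $(r+1)^k$ traces on $r$ points and satisfies $\mathbb E\sup_E|(\hat P_j-P)(E)|\le c\sqrt{k/j}$. A class with at most $\mathcal N$ traces on $2j$ points satisfies
$$\mathbb P\Big\{\sup_E\frac{(P-\hat P_j)(E)}{\sqrt{P(E)}}>x\Big\}\le4\mathcal Ne^{-jx^2/4}.$$
If all its sets have mass at most $w$, integration gives $\mathbb E\sup_E(P-\hat P_j)(E)\le c\sqrt{w\log(4\mathcal N)/j}$.

**(A4) Bracketing** (Dudley, 2014, Sections 8.3–8.4). For $d\ge2$ and $0<\eta\le1$, the convex subsets of $[0,1]^d$ are covered by $\exp(c_d\eta^{-(d-1)/2})$ set brackets of Lebesgue width $\eta$. For upper sets the exponent is $d-1$. For $d=1$, a grid shows that exponent $1/2$ works for both classes.

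**(A5) Measurability** (Bertsekas & Shreve, 1978, Chapter 7). The projection of a Borel relation is analytic, hence universally measurable, and the relation has a universally measurable selector on it. Integrating out one variable preserves universal measurability. Thus hulls of finite sets, their masses and $D_j$ are universally measurable. We use completed measures throughout.

**Lemma A.1** (Chaining for sets; cf. Han, 2021). *Let $h\ge1$ and $\beta>0$. Suppose a class of sets is covered by $\exp(h\eta^{-\beta})$ brackets of $P$-width $\eta$ for every $\eta\in(0,1]$. Then*
$$\mathbb E\sup_H(\hat P_j-P)(H)\le c_\beta\,(h/j)^{1/\max\{2,1+\beta\}},$$
*with an extra factor $\log(ej)$ when $\beta=1$.*

*Proof.* The claim is trivial for $j<h$. Otherwise let $\eta_u=2^{-u}$, and let $u^*$ be the largest $u$ with $\eta_u^{1+\beta}\ge h/j$. Let $H_u$ be an upper bracket of $H$ at width $\eta_u$, with $H_0$ the whole space. Then
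$$(\hat P_j-P)(H)\le\eta_{u^*}+\sum_{u=1}^{u^*}(\hat P_j-P)(\mathbf 1_{H_u}-\mathbf 1_{H_{u-1}}).$$
The $u$-th difference ranges over at most $\exp(2h\eta_u^{-\beta})$ functions, each bounded by one and of variance at most $3\eta_u$. By Bernstein's inequality, the expected maximum of the $u$-th term is at most
$$c\Big(\sqrt{h\eta_u^{1-\beta}/j}+h\eta_u^{-\beta}/j\Big)\le2c\sqrt{h\eta_u^{1-\beta}/j}.$$
Sum over $u$ and use $\eta_{u^*}\asymp(h/j)^{1/(1+\beta)}$. □

## B PROOFS

We repeatedly use the representation
$$D_j=\sup_H(\hat Q_j-Q)(H),\tag{2}$$
where $H$ ranges over hulls of finite sets. One direction follows from $\hat Q_j(\langle Z_I\rangle)\ge|I|/j$. For the other, take $I=\{i\le j:Z_i\in H\}$ and note that $\langle Z_I\rangle\subseteq H$.

### B.1 Proofs of Lemma 3.2, Theorem 3.3 and Proposition 3.4

**Lemma 3.2.** Define the $\{0,1\}$-valued increments
$$\zeta_j=\mu(j,j-1)-\mu(j-1,j-1),\qquad \xi_j=\mu(j,j)-\mu(j,j-1).$$
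They satisfy $\sum_j(\zeta_j+\xi_j)=\mu(n,n)$.

*Step 1: adding a path.* If $\vartheta^{(j)}$ fails some $Z_i$ with $i\in I_j$, a maximum matching that misses $i$ can be extended, so $\xi_j=1$. Conversely, if $\xi_j=1$, the larger matching joins $\vartheta^{(j)}$ to some $Z_i$. Deleting this edge leaves a maximum matching of the earlier graph that misses $i$, so $i\in I_j$. Hence $\xi_j=\mathbf 1\{\vartheta^{(j)}\notin C_j\}$. If $\mathcal F_j$ is generated by all training records and the first $j$ paths, then
$$\mathbb E[\xi_j\mid\mathcal F_{j-1}]=\nu(C_j^c).\tag{3}$$

*Step 2: removing a record.* By definition, $\zeta_j=\mathbf 1\{j\notin I_j\}$. Let $\mathcal G_j$ be generated by all training paths, the multiset $\{Z_1,\dots,Z_j\}$, and $Z_{j+1},\dots,Z_n$. These $\sigma$-fields decrease in $j$, and $\zeta_j$ is $\mathcal G_{j-1}$-measurable. Permuting the first $j$ records permutes $I_j$ accordingly, so exchangeability gives
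$$\mathbb E[\zeta_j\mid\mathcal G_j]=1-|I_j|/j.\tag{4}$$
Taking expectations in (3) and (4) and summing proves the identity.

*Step 3: comparison with $J^\uparrow$.* Extend a maximum matching to a permutation $\pi$ of $[n]$ by a fixed rule. Draw $i$ uniformly from $[n]$, independently of the data. Both $i$ and $\pi(i)$ are uniform given the data, so $(Z_i,\vartheta^{(\pi(i))})$ is a coupling of $Q$ and $\nu$. It fails with probability $\mathbb E\mu(n,n)/n$, which is therefore at most $J^\uparrow$.

Finally, $\bar V\ge J^\uparrow$ by (1). The bound on $\mathbb E\bar V$ follows from
$$Q(B_{C_j})=1-Q(\langle Z_{I_j}\rangle)\le1-|I_j|/j+D_j.\tag{5}$$
□

**Theorem 3.3.** The proof of Lemma 3.2 uses no special property of $F$, so it applies to the exchanged run with $\Delta_n(\nu)$. In that run, $C_j$ is the hull of the selected paths, and $B_{C_j}$ is the set of records they fail.

(i) Condition on the training data. By (A1), $U_1\ge Q\phi+\nu\psi=\bar V$ except with probability $\delta/(2M)$. Averaging (1) under $Q^{\rm dep}$ gives $J^\uparrow(Q^{\rm dep},\nu)\le\bar V+\varepsilon$. Take a union bound over the two runs and the $M$ cells.

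(ii) It suffices to treat the run with the smaller deficit, say $U_1$. Put $\hat V=\hat\phi+\hat\psi$. Given the training data, $\hat V$ has mean $\bar V$ and variance at most $\bar V/n\le\bar V\lambda$. By (A1), $U_1\le\hat V+2\sqrt{\hat V\lambda}+4\lambda$. Hence
$$(U_1-J^\uparrow)_+\le(\bar V-J^\uparrow)+|\hat V-\bar V|+2\sqrt{\hat V\lambda}+4\lambda .$$
Take expectations, and apply Jensen's inequality and Lemma 3.2.

(iii) Put $y=\log(5/\alpha)/n$. By (A1), each of the following fails with probability at most $\alpha/5$:

1. $\hat V\le\bar V+\sqrt y$.
2. $\frac1n\sum_j\nu(C_j^c)\le\frac1n\sum_j\xi_j+\sqrt{y/2}$, by (3).
3. $\frac1n\sum_j(1-|I_j|/j)\le\frac1n\sum_j\zeta_j+\sqrt{y/2}$, by (4) read in reverse order.
4. $\mu(n,n)/n\le J^\uparrow+\sqrt y$, since each of the $2n$ observations changes $\mu(n,n)$ by at most one.
5. $\frac1n\sum_jD_j\le\Delta_n(Q)+\sqrt y$.

For the last item, (2) gives bounded differences $c_i=\frac1n\sum_{j=i}^n1/j$, and
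$$\sum_ic_i^2=\frac1{n^2}\sum_{j,l\le n}\frac1{\max\{j,l\}}\le\frac2n .$$
Combine the five bounds with (5) and $U_1\le\hat V+\sqrt{2\lambda}$, and use $3+\sqrt2<5$. □

**Proposition 3.4.** Take $\bar t=1$ and let $z_1,\dots,z_k$ be the vertices of a regular polygon. Let $\vartheta^i$ reject only the vertex $z_i$, and let $\nu$ be uniform on these models. For $Q=\delta_{z_i}$ we have $J^\uparrow=1/k$ and $\Delta_n(Q)=0$.

A sublevel set containing $\vartheta^i$ has value at least one. Any other sublevel set has value at least $\nu\{\Psi\ge\Psi(\vartheta^i)\}$. For every $\Psi$, the average of this quantity over $i$ is at least $1/2$. The law of $\Psi$ does not depend on $i$, so some $i$ satisfies the claim. □

### B.2 Proofs of Propositions 4.2 and 4.3

**Proposition 4.2.** *Step 1: the submodel.* Put $q=p/2$. For $a\in(0,1]$ and $x\in[-1,1]^k$, define
$$(q_i,\nu_i)=\begin{cases}(q,\ q(1-ax_i))&\text{if }n_d\le N,\\ (q(1+ax_i),\ q)&\text{otherwise.}\end{cases}$$
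Let $Q_x=\sum_iq_iQ(\cdot\mid W_i)+(1-\sum_iq_i)\delta_\dagger$. It belongs to $\mathcal Q$ because $q_i\le p$. Let $\nu_x$ put mass $\nu_i$ on $\vartheta^i$ and the rest on $\vartheta^\circ$, which is possible because $kp\le1$.

Among these paths, only $\vartheta^i$ fails records in $W_i$. The worst coupling therefore pairs mass $\min\{q_i,\nu_i\}$ in each group, and
$$J^\uparrow(Q_x,\nu_x)=1-qa\sum_i(x_i)_+ .\tag{6}$$

*Step 2: indistinguishability.* Only the sample of size $m$ depends on $x$. Each of its observations can be simulated from a label and a sign. The label is $i$ with probability $2q$ and is absent with probability $1-2kq$. Given label $i$, the sign is $\sigma\in\{\pm1\}$ with probability $(1+\sigma ax_i)/2$. In the first case, output $\vartheta^i$ on $(i,-1)$ and $\vartheta^\circ$ otherwise. In the second, output a draw from $Q(\cdot\mid W_i)$ on $(i,+1)$ and $\dagger$ otherwise.

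Consider two product priors on $x$ that differ in $k'$ coordinates and share the first $K\ge0$ moments of each coordinate. Condition on the labels, whose law does not depend on $x$. Signs with different labels are then independent. If label $i$ occurs $b$ times, its signs have density $\mathbb E\prod_{l\le b}(1+ax_i\sigma_l)$ relative to the uniform law. By Parseval's identity, the two densities have squared $L_2$ distance at most $4\sum_{r>K}\binom bra^{2r}$.

Total variation is at most half the $L_2$ distance, and $\mathbb E\binom br\le(2mq)^r/r!$. Summing over labels and using Jensen's inequality, the two laws of the data satisfy
$$\mathrm{TV}\le k'\Big(\sum_{r>K}\frac{(2mqa^2)^r}{r!}\Big)^{1/2}.\tag{7}$$

*Step 3: testing.* Suppose two priors give $\mathrm{TV}\le1/4$. Suppose also that $J^\uparrow\le y$ under the first and $J^\uparrow\ge y+G$ under the second, each with probability at least $7/8$. A valid $\tilde U$ is at least $y+G$ with probability at least $5/8$ under the second prior, hence at least $3/8$ under the first. Under the first prior, $\tilde U-J^\uparrow\ge G$ therefore has probability at least $1/4$. Thus $s^\star\ge G/4$.

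*Step 4: the bound on $s^\star$.* Take $K=2\lceil\log_2(4k)\rceil$, $a^2=\min\{1,K/(12mq)\}$, and the priors $\pi_0^{\otimes k},\pi_1^{\otimes k}$ from (A2). Since $2mqa^2\le K/6$, the $r$-th term in (7) is at most $(e/6)^r\le2^{-r}$. So $\mathrm{TV}\le k2^{-K/2}\le1/4$.

By (6), the two prior means of $J^\uparrow$ differ by at least $G_0=c_0kqa/K$, and both variances are at most $kq^2a^2$. A deviation of $G_0/4$ from the mean has probability at most $16K^2/(c_0^2k)$. This is at most $1/8$ once $k\ge k_0$, for an absolute constant $k_0$. Step 3 then gives $s^\star\ge G_0/8$, which is the claim because $K\asymp\log(ek)$.

For $k<k_0$, take $a^2=\min\{1,1/(40mq)\}$. Compare $x_1=1$ with $x_1=-1$, keeping the other coordinates fixed. With $K=0$ and $k'=1$, (7) gives $\mathrm{TV}\le(e^{1/20}-1)^{1/2}<1/4$. So $s^\star\ge qa/4$, which suffices because $k$ is bounded.

*Step 5: the bound on $s^\star_{\rm set}$.* For any $k$, take $a^2=\min\{1,1/(40mq)\}$ and draw $x$ uniformly from $\{\pm1\}^k$. Put $y_i=\mathbf 1\{\hat C\ne\emptyset,\ \vartheta^i\notin\hat C\}$.

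A nonempty $\hat C$ pays for $\dagger$, pays $q_i$ if it contains $\vartheta^i$, and pays $\nu_i$ otherwise. The empty set has value one. In both cases $V(\hat C)\ge1-qa\sum_iy_ix_i$, so (6) gives
$$V(\hat C)-J^\uparrow\ge qa\,\#\{i:y_i\ne\mathbf 1\{x_i=1\}\}.$$
Flipping one coordinate changes the data law by at most $1/4$ in total variation. Each $y_i$ is therefore wrong with probability at least $3/8$, and $s^\star_{\rm set}\ge3kqa/8$. □

**Proposition 4.3.** Replace $W$ by a Borel subset of the same mass $w$. Let $Q'\in\mathcal Q$ agree with $Q$ on $W$ and put the remaining mass on $\dagger$. By (A5), choose measurably for each $z\in W$ a path $g(z)\in C$ that fails $z$, and set $g(\dagger)=\vartheta^\circ$. Let $\nu$ be the law of $g(Z)$ for $Z\sim Q'$. Then $J^\uparrow(Q',\nu)=1$, so a valid $\tilde U$ equals one with probability at least $1-\delta$.

Let $\nu'$ be the empirical law of $b$ independent draws from $\nu$. Applying (1) to its support gives $J^\uparrow(Q',\nu')\le1-w+bp$.

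A drift sample from $\nu'$ uses distinct indices except with probability at most $n_d^2/(2b)$. Conditionally on distinct indices, and averaged over $\nu'$, it is i.i.d. from $\nu$. Under this mixture, $\tilde U=1$ therefore has probability at least $1-\delta-n_d^2/(2b)$. On that event the slack is at least $w-bp$. □

### B.3 Proof of Theorem 4.4

Fix $Q\in\mathcal Q$. We split each rejected set $R_C$ into layers generated by exclusive paths, and we use the two lower bounds to limit the size of every piece.

*Step 1: scales.* Put $\ell=\log(en_d)$ and $p_u=2^{-u}$. Let $u^*$ be the least integer with $2p_{u^*}\le n_d^{-3}$, so that $u^*\le c\ell$. For $1\le u\le u^*$, a $p_u$-exclusive family has size $k\le1/p_u\le4n_d^3$, and so $\log(ek)\le c\ell$. Proposition 4.2 gives, for an absolute constant $c_1$,
$$k\le\kappa_u:=c_1s^\star\Big(\frac{\ell}{p_u}+\sqrt{\frac{m\ell}{p_u}}\Big).\tag{8}$$
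Since $\kappa_{u+1}\ge\sqrt2\,\kappa_u$, we also have $\sum_{u'\le u}\kappa_{u'}\le4\kappa_u$.

*Step 2: decomposition.* Fix a nonempty Borel set $C$ of paths. We construct finite sets $P_1,\dots,P_{u^*}\subseteq C$, writing $O_u=R_{P_1\cup\dots\cup P_u}$ and $O_0=\emptyset$. At stage $u$, start from $P=\emptyset$ and repeat either move while one is available:

- Add $\vartheta\in C$ to $P$ if this increases $Q(O_{u-1}\cup R_P)$ by more than $2p_u$.
- Delete $\vartheta$ from $P$ if this decreases $Q(O_{u-1}\cup R_P)$ by less than $p_u$.

Each move increases $Q(O_{u-1}\cup R_P)-\frac32p_u|P|$ by more than $p_u/2$. This quantity is at most one, so the process stops at some set $P_u$.

No deletion is available at $P_u$. Hence $P_u$ is $p_u$-exclusive, and $|P_u|\le\kappa_u$ by (8). No addition is available either, so
$$Q(R_\vartheta\setminus O_u)\le2p_u\qquad\text{for all }\vartheta\in C.\tag{9}$$
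Inequality (9) also holds trivially for $u=0$. Applying it at stage $u-1$ shows that the layer $E_u=O_u\setminus O_{u-1}$ has
$$Q(E_u)\le2p_{u-1}|P_u|\le4p_u\kappa_u .$$

For the remainder $W=R_C\setminus O_{u^*}$, (9) allows Proposition 4.3 with $p=n_d^{-3}$ and $b=2n_d^2$. This gives
$$Q(W)\le2s^\star+2/n_d.\tag{10}$$

*Step 3: deviations of one layer.* Let $\mathcal E_u$ contain all sets $R_P\setminus R_{P'}$ with $|P|\le\kappa_u$, $|P'|\le4\kappa_u$ and $Q$-mass at most $4p_u\kappa_u$. This class contains $E_u$ and $\emptyset$, and it depends on neither $C$ nor the data. For $j\le n$, put
$$e_u=\mathbb E\sup_{E\in\mathcal E_u}(Q-\hat Q_j)(E).$$
If $\kappa_u<1$, then $e_u=0$. Otherwise there are two cases.

If $p_u<\ell/m$, then $\kappa_u\le2c_1s^\star\ell/p_u$. The mass bound gives $e_u\le4p_u\kappa_u\le8c_1s^\star\ell$.

If $p_u\ge\ell/m$, then $\kappa_u\le2c_1s^\star\sqrt{m\ell/p_u}$. Padding $P$ and $P'$ with $\vartheta^\circ$ shows that $\mathcal E_u$ has at most $(2j+1)^{5d_{\rm VC}\kappa_u}$ traces on $2j$ points. By (A3),
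$$e_u\le c\,\kappa_u\sqrt{p_ud_{\rm VC}\ell/j}\le c'\,s^\star\ell\sqrt{d_{\rm VC}\,m/j}.$$
Because $j\le m$, the last bound holds in both cases.

*Step 4: summation.* The hull of a finite set is $H=C^\perp$ with $C$ Borel. If $C$ is empty, then $H=\mathcal Z$ and $(\hat Q_j-Q)(H)=0$. Otherwise $H^c$ is the disjoint union of $\{\dagger\}$, $W$ and $E_1,\dots,E_{u^*}$. By (2), (10) and Step 3,
$$\mathbb ED_j\le\frac1{2\sqrt j}+2s^\star+\frac2{n_d}+c\,s^\star\ell^2\sqrt{d_{\rm VC}\,m/j}.$$
Average over $j\le n$, using $\frac1n\sum_jj^{-1/2}\le2/\sqrt n$, $m\le3n$ and $n_d\ge2n$. This proves the bound on $\Delta_n(Q)$.

Algorithm 1 is valid, so its worst-case slack is at least $s^\star$. For the upper bound we may assume $\lambda\le1$. Theorem 3.3(ii) then bounds the slack by $\Delta_n(Q)+9\sqrt\lambda$, and $2/\sqrt n\le2\sqrt\lambda$. □

### B.4 Proofs of Theorem 5.1 and Corollary 5.2

**Theorem 5.1.** (i) A hull other than $\mathcal Z$ omits $\dagger$. Its section at each return time is convex for affine scores and an upper set for monotone scores. Bracket every section at Lebesgue width $\eta/L$. The combined bracket has $Q$-width at most $\eta$.

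By (A4), Lemma A.1 applies with $h=c_{d,L}\bar t$. For $d=1$ we use exponent $1/2$, which gives the same rate. Now use (2) and average over $j$, noting that $\frac1n\sum_jj^{-\gamma}\le2n^{-\gamma}$ for $0<\gamma\le1/2$.

(ii) Apply Proposition 4.2 to the uniform law on $[0,1]^d\times[\bar t]$. In each construction below, a path rejects states at one time only.

*Whole time slices.* Rejecting every state at one time gives $k=\bar t$ and $p=1/\bar t$. Then $k\min\{p,\sqrt{p/m}\}\asymp\sqrt{\bar t/n}$, which settles $\beta\le1$.

*Affine scores.* For $0<\omega\le1$, the ball inscribed in the cube has at least $c_d\omega^{-(d-1)/2}$ disjoint open caps of height $\omega/2$. This follows by packing the sphere at angular distance of order $\sqrt\omega$. Each cap has volume at least $c_d\omega^{(d+1)/2}$ and is cut off by one affine score. Take $\omega=(\bar t/n)^{2/(d+1)}$ and use every cap at every time. This gives $p\asymp1/n$ and $kp\ge c\omega$.

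*Monotone scores.* Divide the cube into $b^d$ equal cubes, with $b=\lceil(n/\bar t)^{1/d}\rceil$, indexed by $a\in[b]^d$. Some level set of $\sum_ia_i$ contains at least $b^{d-1}/d$ indices. The score $\max_i(v_i-a_i/b)$ rejects the open cube $a$ and accepts every other open cube of that level. Using all times gives $p\asymp1/n$ and $kp\ge1/(db)$.

In the last two constructions, $\min\{p,\sqrt{p/m}\}\asymp p$. In all three, $k\le cn$. Both lower bounds follow.

(iii) A nonempty hull of paths is a product of $\bar t$ convex cones in $\mathbb R^{d+1}$. Project each $\vartheta_t$ radially onto the boundary of $[-1,1]^{d+1}$, where its density remains bounded. Each cone meets each of the $2(d+1)$ faces in a convex set of dimension at most $d$.

Bracket these sets by (A4) at width $\eta/c_{d,L,\bar t}$. By a union bound over times and faces, the product bracket has $\nu$-width at most $\eta$. Conclude as in (i). □

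**Corollary 5.2.** Suppose the hulls shatter $z_1,\dots,z_k$ with $k\ge2$. For each $i$, some hull contains all these records except $z_i$, so some path fails $z_i$ and none of the others. In particular, none of them is $\dagger$, and $k\le k^\star$. The upper bound now follows from (2) and (A3).

For the lower bound, apply Proposition 4.2 with $p=1/k$ to the uniform law on $k=\min\{k^\star,n\}$ of the records defining $k^\star$.

If $k^\star=\infty$, take the uniform law on $k$ such records for arbitrary $k$. Proposition 4.3 gives
$$s^\star\ge\big(1-\delta-n_d^2/(2b)\big)(1-b/k).$$
Let $k\to\infty$ and then $b\to\infty$. For affine scores with $d\ge2$, the vertices of regular polygons show that $k^\star=\infty$. □
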